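\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Id}{Id}
\newcommand{\Rset}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}

\title{Differentiating the TV proximal operator\\ with finitely many linear maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unrolled solvers for Total Variation (TV) problems are trained by differentiating the TV proximal operator. Cherkaoui, Sulam and Moreau gave its weak Jacobian, with respect to both the signal and the regularization parameter, in terms of the jumps of the solution. The usual way to justify such a formula is to show that the operator is Lipschitz, and then to use the subgradient conditions to show that the jumps are stable at almost every input. In this paper, we give an elementary proof that needs neither step. The operator always agrees with one of finitely many linear maps, each of these maps is optimal on a closed set, and along a line two of them either coincide or meet at most once. These three observations give the existence of the weak Jacobian together with its value. The formula is obtained along every line, including lines on which the jumps are nowhere stable. The same proof covers any $\ell_1$ analysis penalty and justifies back-propagation through the whole unrolled network.
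\end{abstract}

\section{Introduction}

Total Variation (TV) regularization recovers piecewise constant signals from noisy measurements \citep{Rudin1992}. In 1D, its proximal operator (prox-TV) can be evaluated exactly \citep{Condat2013}, so it can serve as a layer in an unrolled algorithm in the sense of \citet{Gregor2010}. Training the resulting network requires the derivatives of this layer. They are the subject of the main result of \citet[Proposition~3.1]{Cherkaoui2020}, which expresses the weak Jacobian of prox-TV through the positions and signs of the jumps of its output.

The formula is quick to derive if the regularity of the operator is granted. \citet{Cherkaoui2020}, following \citet{Bertrand2020}, differentiate a soft-thresholding fixed-point equation. This presupposes that the solution is weakly differentiable and that the chain rule applies despite the kinks of the soft-thresholding. \citet{Niculae2017} obtain the Jacobian in the signal from the optimality conditions, taking the local constancy of the fused groups as an observation.

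Complete arguments are found in the literature on the Lasso and its generalizations, and most of their work goes into this regularity. \citet{Zou2007} use the transition points of the solution path. \citet{Tibshirani2012}, whose argument is the shortest complete one that we know, fix the regularization parameter and identify the fit with the residual of a projection onto a polyhedron. It is therefore non-expansive, hence almost differentiable. They then show that the set of saturated constraints is locally constant outside a null set, by building a solution at nearby points and verifying the Karush--Kuhn--Tucker (KKT) conditions for it. \citet{Vaiter2013} vary both arguments outside an explicit transition space. \citet{Li2018} obtain an exact local expansion of prox-TV from the sensitivity of a dual quadratic program and its multipliers.

The aim of this paper is a simpler proof of the full result. Our proof uses no subgradient, no dual problem, no Lipschitz estimate and no theorem on almost everywhere differentiability. In particular, it never writes an optimality condition for the coordinates outside the support. Their role is taken over by the uniqueness of the minimizer. The formula is not new, and each of our three steps has a precedent. The first is the usual expression of a Lasso solution on its support \citep[Lemma~1]{Zou2007}. The second discards the closed pieces that miss a given point, a device familiar from polyhedral multifunctions \citep{Robinson1981}. For a fixed regularization parameter, the expansion that it produces is contained in \citet[Proposition~5]{Li2018}. The third is a linear instance of the calculus of continuous selections \citep{Scholtes2012}, and is closest to the integration along segments of \citet[Proposition~2]{Bolte2020}. Our contribution is to observe that these three steps suffice, and that each can be proved here from scratch in a few lines. None of the cited results is used in our proofs.

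Section~\ref{sec:tv} sets up the problem and gives a short proof of the other proposition in the body of \citet{Cherkaoui2020}, on the conditioning of the synthesis formulation. Section~\ref{sec:backprop} states the main result and its extensions, and Section~\ref{sec:examples} illustrates it on two examples. Complete proofs are in the appendix.

\paragraph{Notations}
We write $\|\cdot\|_q$ for the $\ell_q$-norm of a vector and $\|\cdot\|_2$ for the operator norm of a matrix. Given a set of indices $\cS$, the vector $z_\cS$ keeps the entries of $z$ in $\cS$, and the matrix $A_{:,\cS}$ keeps the corresponding columns of $A$. For $v, z\in\Rset^k$, we set
\[
    Dv = (v_2 - v_1, \dots, v_k - v_{k-1}),\qquad
    \widetilde Dv = (v_1, Dv),\qquad
    (Lz)_i = z_1 + \dots + z_i ,
\]
so that $L = \widetilde D^{-1}$. Signs are taken entrywise, with $\sign(0) = 0$. A locally integrable matrix field $J$ is the \emph{weak Jacobian} of a locally integrable map $u$ on an open set if $\int u\,\partial_e\varphi = -\int (Je)\,\varphi$ for every coordinate vector $e$ and every smooth function $\varphi$ with compact support in that set.

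\section{TV-regularized problems}
\label{sec:tv}

Given a design matrix $A\in\Rset^{m\times k}$ and an observation $y\in\Rset^m$, the \emph{analysis} formulation of TV regression minimizes $\frac12\|y - Av\|_2^2 + \lambda\|Dv\|_1$ over $v\in\Rset^k$. Proximal gradient descent solves it by alternating a gradient step, of size $1/\|A\|_2^2$, with prox-TV. We gather the two inputs of this operator in a single column vector $p = (x,\mu)\in\Omega = \Rset^k\times[0,\infty)$ and write
\begin{equation}
    \label{eq:prox}
    u(p) = \argmin_{v\in\Rset^k} F_p(v),
    \qquad F_p(v) = \frac12\|x - v\|_2^2 + \mu\|Dv\|_1 .
\end{equation}
The minimizer exists and is unique, because $F_p$ is continuous, coercive and strictly convex.

\subsection{Conditioning of the synthesis formulation}

The substitution $v = Lz$ gives the \emph{synthesis} formulation, a Lasso with design $AL$ whose first coordinate is not penalized. The step size becomes $1/\|AL\|_2^2$. For a Gaussian design, \citet[Proposition~2.1]{Cherkaoui2020} bound the expected ratio of the two step sizes from below by $\frac{2k+1}{4\pi^2} + o(1)$, using the singular values of $L$ and a Riemann sum. The following bound is larger and holds in every dimension.

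\begin{restatable}[Lower bound for the expected ratio]{proposition}{propRatio}
    \label{prop:ratio}
    If $A\in\Rset^{m\times k}$ has i.i.d.\ centered normal entries, then
    \[
        \mathbb E\left[\frac{\|AL\|_2^2}{\|A\|_2^2}\right] \ge \frac{k+1}{2},
    \]
    with equality when $m = 1$.
\end{restatable}

The proof, in Appendix~\ref{app:ratio}, keeps their reduction to the leading eigenvector of $A^\top A$ and then counts the ones in $L$. The equality case shows that the quadratic growth predicted by their Conjecture~2.2 cannot hold without an assumption on $m$.

\subsection{Unrolled networks}

Unrolling $T$ iterations in the analysis formulation, from a fixed starting point $u^{(0)}$, gives the network
\begin{equation}
    \label{eq:network}
    u^{(\ell)} = u\big(W_y^{(\ell)}y + W_u^{(\ell)}u^{(\ell-1)},\ \mu^{(\ell)}\big),
    \qquad \ell = 1,\dots,T,
\end{equation}
called LPGD-Taut by \citet{Cherkaoui2020}. Its parameters $\Theta = (W_y^{(\ell)}, W_u^{(\ell)}, \mu^{(\ell)})_{\ell\le T}$ enter through both inputs of prox-TV, so both derivatives are needed for training.

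\section{Differentiating through prox-TV}
\label{sec:backprop}

\subsection{Weak Jacobian of prox-TV}

For $p\in\Omega$, let $z = \widetilde Du(p)$, let $\cS$ be the support of $z$, and let $s = (0, \sign(Du(p)))\in\Rset^k$. The leading zero aligns the indices of $Du$ with those of $z$ and reflects that $z_1$ is not penalized. With this convention, $s_\cS$ is the vector written $\sign(Du)_\cS$ by \citet{Cherkaoui2020}. Define
\begin{equation}
    \label{eq:J}
    J_x(p) = L_{:,\cS}(L_{:,\cS}^\top L_{:,\cS})^{-1}L_{:,\cS}^\top,
    \qquad
    J_\mu(p) = -L_{:,\cS}(L_{:,\cS}^\top L_{:,\cS})^{-1}s_\cS,
\end{equation}
both being zero if $\cS$ is empty, and put $J(p) = [\,J_x(p)\ \ J_\mu(p)\,]\in\Rset^{k\times(k+1)}$. The inverse exists because the columns of $L$ are independent. At this stage, $J$ is only a name for these matrices.

\begin{restatable}[Weak Jacobian of prox-TV]{proposition}{propMain}
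    \label{prop:main}
    The map $u$ is continuous on $\Omega$, and the following hold.
    \begin{enumerate}
        \item[(i)] Along every segment $p(t) = p_0 + td$ in $\Omega$, the map $t\mapsto u(p(t))$ is piecewise affine, with derivative $J(p(t))\,d$ at all but finitely many $t$.
        \item[(ii)] $J$ is the weak Jacobian of $u$ on $\Rset^k\times(0,\infty)$. Moreover, $J_x(\cdot,\mu)$ is the weak Jacobian of $u(\cdot,\mu)$ for every $\mu\ge0$, and $J_\mu(x,\cdot)$ is the weak derivative of $u(x,\cdot)$ on $(0,\infty)$ for every $x$.
    \end{enumerate}
\end{restatable}

Part (ii) is Proposition~3.1 of \citet{Cherkaoui2020}, whether the derivatives there are read jointly or with one input fixed. The proof is given in Appendix~\ref{app:main}. It rests on two identities,
\[
    u(p) = J(p)\,p \quad\text{for all } p,
    \qquad\text{and}\qquad
    J(q)\,p = J(p)\,p \quad\text{for all $q$ close to $p$}.
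\]
The first is the normal equation on the support. The second holds because $J$ takes finitely many values, each of which gives the minimizer on a closed set. On a segment, we then discard the finitely many points where two of these linear maps meet without agreeing on the whole segment. At any other point $p$, the two identities give $u(q) = J(p)\,q$ for all nearby $q$ on the segment.

The statement and its proof are unchanged if $\cS$ is replaced with $\cS\cup\{1\}$, that is, if the unpenalized coordinate is always counted as active.

\subsection{Extensions}

Local constancy of $J$ is the main intermediate step in the usual proofs. We do not need it, but it can be read off the second identity.

\begin{restatable}[Ordinary Jacobian]{proposition}{propClassical}
    \label{prop:classical}
    Fix $\mu>0$. For every $x$ outside a finite union of affine hyperplanes, $J$ is constant near $(x,\mu)$ and is the Jacobian of $u$ there in the ordinary sense.
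\end{restatable}

\paragraph{Other analysis operators}
The synthesis formulation is used only to write the first identity in the form \eqref{eq:J}. The proof therefore applies to anisotropic TV on images or graphs, and to trend filtering. It recovers the formula known from \citet{Tibshirani2012} and \citet{Vaiter2013}, and linear dependencies among the rows of the analysis operator require no additional argument.

\begin{restatable}[General analysis operator]{proposition}{propGeneral}
    \label{prop:general}
    Replace $D$ in \eqref{eq:prox} with any $G\in\Rset^{n\times k}$. Let $\sigma = \sign(Gu(p))$, and let $\Pi$ be the orthogonal projection onto $V = \{v : (Gv)_i = 0 \text{ whenever } \sigma_i = 0\}$. Then Propositions~\ref{prop:main} and~\ref{prop:classical} hold with $J_x = \Pi$ and $J_\mu = -\Pi G^\top\sigma$.
\end{restatable}

\paragraph{Connections to back-propagation}
A formula that holds almost everywhere cannot in general be composed, since one layer may send a set of positive measure into the exceptional set of the next. \citet{Bolte2020} resolve this difficulty for a large class of programs. For the network \eqref{eq:network}, the argument for Proposition~\ref{prop:main}(i) resolves it directly.

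\begin{restatable}[Chain rule for the unrolled network]{proposition}{propNetwork}
    \label{prop:network}
    Fix $y$ and $u^{(0)}$. On the set where all $\mu^{(\ell)}$ are positive, the weak Jacobian of $\Theta\mapsto u^{(T)}$ is the matrix obtained by applying the chain rule to \eqref{eq:network}, with \eqref{eq:J} as the derivative of each prox-TV.
\end{restatable}

These three propositions are proved in Appendices~\ref{app:classical}--\ref{app:network}.

\section{Examples}
\label{sec:examples}

\paragraph{A line on which the support is never stable}
Take $x = (0, 1, 1+\varepsilon, 2)$, with $0<\mu<1$ and $0\le\varepsilon<1-\mu$. We have $F_p(v)\ge\frac12\|x - v\|_2^2 + \mu(v_4 - v_1)$, with equality for non-decreasing $v$. The minimizer of the right-hand side is non-decreasing, so it also minimizes $F_p$, and
\[
    u(p) = (\mu,\ 1,\ 1+\varepsilon,\ 2-\mu).
\]
Thus $\cS = \{1,2,4\}$ for $\varepsilon = 0$, while $\cS = \{1,2,3,4\}$ for $\varepsilon>0$. For the signal $x = (0,1,1,2)$, an argument that needs the support to be constant near $(x,\mu)$ applies at no $\mu\in(0,1)$. Proposition~\ref{prop:main} does apply, and \eqref{eq:J} gives the correct derivative $J_\mu = (1,0,0,-1)$.

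\paragraph{The role of uniqueness}
The first identity alone does not imply the result. For scalar $x$, the function $v\mapsto\min\{v^2 + x^2,\ (v-x)^2+1\}$ is minimized by the hard-thresholding $H(x)$, equal to $x$ for $|x|>1$ and to $0$ otherwise. The objective is jointly continuous, and $H(x) = J(x)\,x$ with $J(x)\in\{0,1\}$. However, there are two minimizers at $x = \pm1$. The map $H$ jumps at these points and has no weak derivative on $\Rset$.

\section{Conclusion}

The weak Jacobian of prox-TV follows from three properties of problem \eqref{eq:prox}: the objective is jointly continuous, its minimizer is unique, and this minimizer is always given by one of finitely many linear maps. There is no need to describe the region on which each map is optimal, which is the task of the KKT inequalities in earlier proofs. This is also why degenerate inputs and general analysis operators need no separate treatment.

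\section*{Broader Impact}

This work is theoretical. It makes an existing differentiation rule easier to verify and to teach, and it does not change the algorithms that use this rule.

\appendix

\section{Proof for Section~\ref{sec:tv}}
\label{app:ratio}

\propRatio*

\begin{proof}
Let $v$ be a leading unit eigenvector of $A^\top A$, which is almost surely unique up to sign. From $A^\top A\succeq\|A\|_2^2\,vv^\top$ we get $\|AL\|_2^2\ge\|A\|_2^2\,\|L^\top v\|_2^2$, and both relations are equalities when $m = 1$. For every orthogonal matrix $O$, the matrices $AO$ and $A$ have the same law. Hence $\mathbb E[vv^\top]$ commutes with every such $O$. Since its trace is one, it equals $\Id/k$. The matrix $L$ has $k(k+1)/2$ entries equal to one and all others zero, so
\[
    \mathbb E\,\|L^\top v\|_2^2 = \frac1k\sum_{i,j}L_{ij}^2 = \frac{k+1}{2}. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:backprop}}

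\subsection{Proof for Proposition~\ref{prop:main}}
\label{app:main}

\propMain*

\begin{proof}
The matrix $J(p)$ depends only on $\sign(\widetilde Du(p))$, so it ranges over a finite set $\cM$.

\medskip\noindent\emph{Step 1: the solution is given by one of finitely many linear maps.} We show that
\begin{equation}
    \label{eq:linear}
    u(p) = J(p)\,p \qquad\text{for all } p\in\Omega .
\end{equation}
If $\cS$ is empty, both sides vanish. Otherwise, put $B = L_{:,\cS}$, so that $u(p) = Bz_\cS$. For $w\in\Rset^{\cS}$ we have $\|DBw\|_1 = \sum_{i\in\cS,\,i\ge2}|w_i|$, which equals $s_\cS^\top w$ when $w$ is close to $z_\cS$. Thus $z_\cS$ is a local minimizer of the quadratic $w\mapsto\frac12\|x - Bw\|_2^2 + \mu s_\cS^\top w$. Setting its gradient to zero gives $z_\cS = (B^\top B)^{-1}(B^\top x - \mu s_\cS)$, and multiplying by $B$ gives \eqref{eq:linear}.

\medskip\noindent\emph{Step 2: each map is optimal on a closed set.} For $M\in\cM$, uniqueness of the minimizer gives
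\[
    C_M := \{p\in\Omega : u(p) = Mp\} = \bigcap_{v\in\Rset^k}\{p\in\Omega : F_p(Mp)\le F_p(v)\},
\]
which is an intersection of closed sets. Fix $p$. Every $q\in\Omega$ close enough to $p$ avoids the finitely many $C_M$ that do not contain $p$. Since $q\in C_{J(q)}$ by \eqref{eq:linear}, it follows that $p\in C_{J(q)}$, that is,
\begin{equation}
    \label{eq:near}
    J(q)\,p = u(p) = J(p)\,p \qquad\text{for all $q$ close to $p$}.
\end{equation}
In particular, $u(q) - u(p) = J(q)(q - p)$ for such $q$. As $J$ is bounded, $u$ is continuous.

\medskip\noindent\emph{Step 3: along a segment, two maps coincide or meet at most once.} For $M, M'\in\cM$, the affine function $t\mapsto(M - M')\,p(t)$ either vanishes identically or has at most one zero. Let $E$ be the finite set of zeros of those functions that do not vanish identically. Take $t\notin E$ and $\tau$ close to $t$. By \eqref{eq:near}, the matrices $J(p(\tau))$ and $J(p(t))$ agree on the vector $p(t)$. Since $t\notin E$, they agree on the whole segment, and so
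\begin{equation}
    \label{eq:frozen}
    u(p(\tau)) = J(p(\tau))\,p(\tau) = J(p(t))\,p(\tau) \qquad\text{for all $\tau$ close to $t$}.
\end{equation}
The right-hand side is affine in $\tau$, with slope $J(p(t))\,d$. Together with continuity, this proves (i).

\medskip
For (ii), let $\varphi$ be a test function and $e$ a coordinate vector. On each line parallel to $e$, integrate by parts on the finitely many pieces given by (i). The boundary terms cancel by continuity, leaving $\int u\,\partial_e\varphi = -\int(Je)\,\varphi$ on that line. The field $J$ is bounded, and it is Borel because it depends only on the signs of a continuous map. By Fubini's theorem, integrating over all these lines gives the joint statement. Using only the lines on which $\mu$, or $x$, has a prescribed value gives the other two.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:classical}}
\label{app:classical}

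\propClassical*

\begin{proof}
Let $M\ne M'$ be in $\cM$. Since $\mu>0$, the affine map $x\mapsto(M - M')(x,\mu)$ is not identically zero, so its zeros lie in an affine hyperplane. If $x$ avoids these finitely many hyperplanes, the vectors $Mp$, $M\in\cM$, are distinct at $p = (x,\mu)$. Then \eqref{eq:near} forces $J(q) = J(p)$ for $q$ close to $p$, and \eqref{eq:linear} becomes $u(q) = J(p)\,q$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:general}}
\label{app:general}

\propGeneral*

\begin{proof}
The minimizer $u = u(p)$ is still unique, and it lies in $V$. For $v\in V$ close to $u$, we have $\|Gv\|_1 = \sigma^\top Gv$. Hence $u$ is a local minimizer of $\frac12\|x - v\|_2^2 + \mu\sigma^\top Gv$ on $V$, and $\Pi(u - x + \mu G^\top\sigma) = 0$. Since $\Pi u = u$, this reads $u = \Pi x - \mu\,\Pi G^\top\sigma$, which is \eqref{eq:linear}. The matrix $J(p)$ depends only on $\sign(Gu(p))$. The rest of Appendix~\ref{app:main}, from Step~2 on, and Appendix~\ref{app:classical} apply word for word.
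\end{proof}

\subsection{Proof for Proposition~\ref{prop:network}}
\label{app:network}

\propNetwork*

\begin{proof}
If $p(t)$ is a polynomial path in $\Omega$, each function $(M - M')\,p(t)$ either vanishes identically or has finitely many zeros. Step~3 therefore gives \eqref{eq:frozen} outside a finite set. A function that is locally polynomial on an interval is polynomial there. Thus $u(p(t))$ is continuous and polynomial on each of finitely many pieces, with derivative $J(p(t))\,p'(t)$ at all but finitely many $t$. Working piece by piece, the same holds when $p(t)$ is itself continuous and polynomial on each of finitely many pieces.

Now let $\Theta$ move along a segment. If $u^{(\ell-1)}$ is continuous and piecewise polynomial along it, then so is the input of layer $\ell$ in \eqref{eq:network}. By induction on $\ell$, the output $u^{(T)}$ is continuous and piecewise polynomial along the segment, and the chain rule gives its derivative at all but finitely many points. As functions of $\Theta$, the output is continuous and the chain rule matrix is Borel and locally bounded. Integration by parts and Fubini's theorem conclude the proof, as in Appendix~\ref{app:main}.
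\end{proof}

\end{document}
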